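# Rational exponents for the average differential ratio of finite constraint languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average differential ratio of a CSP instance locates its mean solution value between the worst and the best ones. Using orthogonal arrays, Culus and Toulouse bounded it from below by integer powers of $1/\nu$, where $\nu$ is the strong chromatic number. We ask which rates of decay are possible when the constraints come from a fixed finite language of real-valued functions, applied with positive weights to distinct variables.

We first prove that the least ratio on $\nu$-partite instances is always asymptotic to $\kappa\nu^{-\alpha}$, with $\kappa>0$ and $\alpha$ rational. We then determine the possible exponents. For languages of arity at most $k$, over arbitrary finite alphabets, they are exactly $0$ and the rationals of $[1,\lfloor k/2\rfloor]$. With no bound on the arity, two Boolean predicates suffice to produce any rational $\alpha\ge1$. Finally, for each rational $\alpha\ge 1$, we construct a non-Boolean language of exponent $\alpha$ on which a random assignment is optimal among polynomial-time algorithms, up to a factor tending to $1$ as $\nu$ grows, unless $\mathbf P=\mathbf{NP}$.

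## 1 Introduction

A constraint satisfaction problem (CSP) is specified by an alphabet $\Sigma$ of size $q\ge2$ and by the functions allowed as constraints. We call *language* a finite set $\mathcal F$ of functions $P:\Sigma^l\to\mathbb R$, not all constant, whose arities $l$ may differ. An instance $I$ of $\mathsf{Max\,CSP}(\mathcal F)$ asks to maximize
$$v(I,x)=\sum_i w_iP_i(x_{J_i}),\qquad x\in\Sigma^n,$$
where $w_i>0$, $P_i\in\mathcal F$, and $J_i$ lists pairwise distinct indices, in any order. For example, Boolean disequality gives $\mathsf{Max\,Cut}$. We disregard instances with a constant objective.

An instance is *$\nu$-partite* if its variables can be colored with at most $\nu$ colors so that the variables of each constraint have distinct colors. The least such $\nu$ is its *strong chromatic number*.

### 1.1 Approximation measures

Let $\mathrm{opt}(I)$ and $\mathrm{wor}(I)$ be the largest and smallest solution values. The *differential ratio* of a solution $x$ is $(v(I,x)-\mathrm{wor}(I))/(\mathrm{opt}(I)-\mathrm{wor}(I))$. Its mean over all solutions is the *average differential ratio* $\mathrm{avd}(I)$. The method of conditional expectations [J74] finds a solution with ratio at least $\mathrm{avd}(I)$ in polynomial time. We study
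$$\rho_{\mathcal F}(\nu)=\inf\{\mathrm{avd}(I): I\text{ is a $\nu$-partite instance of }\mathsf{Max\,CSP}(\mathcal F)\}.$$
We write $\rho'_{\mathcal F}(n)$ for the same infimum over instances with at most $n$ variables.

### 1.2 The average differential ratio of CSPs

Culus and Toulouse [CT24] showed that, for constraints of arity at most $k$, $\mathrm{avd}(I)$ is at least the frequency of any row in an orthogonal array on $\Sigma$ of strength $k$ with $\nu$ columns. They deduced the bound $\Omega(\nu^{-\lfloor k/2\rfloor})$ when $q=2$ or $k=2$, and bounds with other integer exponents in the remaining cases. A theorem of Peled, Yadin and Yehudayoff [PYY11] in fact gives $\Omega(\nu^{-\lfloor k/2\rfloor})$ for all $q$ (see Section 2.1).

Particular languages do much better. The ratio is at least $1/4$ for submodular Boolean constraints [FMV11, CT24], and it equals $1/2$ for parity constraints of odd arity. The conclusion of [CT24] asks which languages admit a constant bound.

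We ask a broader question: *what can the function $\rho_{\mathcal F}$ look like?* The known examples suggest that it always has the order of an integer power of $1/\nu$. We show that it always has the order of a power, and that the exponent is an integer up to arity 3. At arity 4, however, every rational between 1 and 2 occurs.

To our knowledge, this question has not been considered before. Rational exponents have been realized for unrelated extremal quantities, namely Turán numbers of finite families of graphs [BC18] and the non-redundancy of CSPs [BGJLW25].

### 1.3 Outline

- In Section 2, we express $\rho_{\mathcal F}$ exactly through a cone of polynomials, or dually through a generalization of orthogonal arrays. We derive the power law and a criterion for a constant ratio, which answers the question of [CT24] for finite languages (Theorem 2.1).
- In Section 3, we realize every admissible exponent at each arity (Theorem 3.1), and then with two Boolean predicates of larger arity (Theorem 3.2).
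- In Section 4, we show that the same rates occur as thresholds of polynomial-time approximability (Theorem 4.1).

Two technical lemmas are proved in the appendix.

### 1.4 Conventions and notations

Throughout, $k\ge2$ bounds the arity and $\nu\ge k$. Adding a constant to a function changes no differential ratio, so we assume that **every function of $\mathcal F$ has mean zero**. Then
$$\mathrm{avd}(I)=\frac{\delta}{\mathrm{opt}(I)+\delta},\qquad\text{where }\delta=-\mathrm{wor}(I)>0 .$$
The letter $C$ denotes positive constants that may change from line to line. They never depend on $\nu$ or on the instance.

***Polarization.*** A symmetric $k$-linear form $T$ satisfies
$$k!\,T(y_1,\dots,y_k)=\sum_{\emptyset\ne S\subseteq[k]}(-1)^{k-|S|}|S|^k\,T(\bar y_S,\dots,\bar y_S),$$
where $\bar y_S$ is the mean of the $y_i$, $i\in S$. Hence, for arguments ranging over a convex set,
$$\sup|T(y_1,\dots,y_k)|\le C\sup|T(y,\dots,y)|,\tag{1}$$
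with $C$ depending only on $k$.

***Sampling without replacement.*** For a finite set $H$, let $\Delta(H)$ be the simplex of distributions on $H$, with vertices $e_h$. Let $\mathcal P_k(H)$ be the space of polynomial functions of degree at most $k$ on $\Delta(H)$, with the sup norm. Each $p\in\mathcal P_k(H)$ has a unique homogeneous expression $p(\mu)=\sum_{|\gamma|=k}p_\gamma\mu^\gamma$. With $(a)_j=a(a-1)\cdots(a-j+1)$, put
$$F_p(z)=\sum_{|\gamma|=k}p_\gamma\prod_{h\in H}(z_h)_{\gamma_h},\qquad z\in\mathbb R^H .$$
Vandermonde's identity gives $F_1(z)=(|z|)_k$, where $|z|=\sum_hz_h$.

For a word $u\in H^\nu$ in which each $h$ occurs $z_h$ times, define
$$Up(u)=\frac{F_p(z)}{(\nu)_k},\qquad\text{and let}\qquad D_\nu(p)=-\min_{u\in H^\nu}Up(u).$$
Given $g:H^l\to\mathbb R$ with $l\le k$, the *polynomial of $g$* is $p(\mu)=\mathbb E\,g(h_1,\dots,h_l)$, for independent $h_i$ of law $\mu$. In that case, $Up(u)$ is the mean of $g(u_{c_1},\dots,u_{c_l})$ over all tuples of distinct positions. To see this, pad $g$ to arity $k$ and group the $k$-tuples of symbols by their symbol counts $\gamma$.

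### 1.5 Obtained exponents

The table lists the exponents $\alpha$ such that $\rho_{\mathcal F}(\nu)=\Theta(\nu^{-\alpha})$ for some language of the given class.

| Class of languages | Set of exponents | Theorem |
|---|---|---|
| Arity at most $k$, any alphabet | $\{0\}\cup(\mathbb Q\cap[1,\lfloor k/2\rfloor])$ | 3.1 |
| Arity at most $k$, fixed alphabet | a finite subset of the above | 2.1 |
| At most two Boolean predicates, any arity | $\{0\}\cup(\mathbb Q\cap[1,\infty))$ | 3.2 |

## 2 Decay of the average differential ratio

### 2.1 Related works and preliminary remarks

For fixed $k$ and $q$, there exist $\nu$ bits that are $k$-wise independent, each equal to 1 with probability $1/q$, and all equal to 1 with probability $\Omega(\nu^{-\lfloor k/2\rfloor})$ [PYY11, Corollary 1.3 and (1.1)]. Identify $\Sigma$ with $\mathbb Z_q$ and start from an optimal solution. Leave color class $c$ unchanged if the $c$th bit is 1, and otherwise shift it by an independent, uniform, nonzero amount. Every constraint then receives a uniform input. As in [CT24], this gives
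$$\rho_{\mathcal F}(\nu)=\Omega(\nu^{-\lfloor k/2\rfloor}).\tag{2}$$

The numbers $Up(u)$ are the Bernstein coefficients of $p$ in degree $\nu$. The following facts are classical (see [DF80, KLP06]).

**Property 2.1.** *Let $p\in\mathcal P_k(H)$.*

1. *$\min Up\le\min p$ and $\max Up\ge\max p$.*
2. *$D_\nu(p)$ is non-increasing in $\nu$.*
3. *If $u$ has symbol counts $z$, then $|Up(u)-p(z/\nu)|\le C_k\|p\|/\nu$, where $C_k$ depends only on $k$.*

*Proof.* Write $p(\mu)=T(\mu,\dots,\mu)$ with $T$ symmetric and $k$-linear. Then $p$ is the polynomial of $g(h_1,\dots,h_k)=T(e_{h_1},\dots,e_{h_k})$, and $|g|\le C\|p\|$ by (1).

If the letters of $u$ are independent of law $\mu$, then $\mathbb E\,Up(u)=p(\mu)$, which gives item 1. The value of $Up$ on a word is the mean of its values on the words obtained by deleting one letter, which gives item 2. Item 3 holds because $k$ independent uniform positions are distinct with probability at least $1-\binom k2/\nu$. ∎

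### 2.2 Partition-based solutions

In [CT24], each color class of an optimal solution is shifted. To obtain an exact formula, we allow arbitrary maps in place of shifts. For the rest of Section 2, $H$ is the set of all maps $\Sigma\to\Sigma$, and $\mathrm{id}\in H$ is the identity.

For $P\in\mathcal F$ of arity $l$ and $a\in\Sigma^l$, let $p_{P,a}$ be the polynomial of
$$(h_1,\dots,h_l)\mapsto P(h_1(a_1),\dots,h_l(a_l)).$$
For Boolean predicates, such polynomials appear in the criterion of Austrin and Håstad for information-theoretic uselessness [AH13, Theorem 6.2]. Let $\mathcal C_{\mathcal F}$ be the convex cone they generate, and put
$$\omega(\nu)=\inf\{D_\nu(p):p\in\mathcal C_{\mathcal F},\ p(e_{\mathrm{id}})=1\}.$$
The set is nonempty, since some $P(a)$ is positive.

Each $p=\sum\lambda_{P,a}p_{P,a}\in\mathcal C_{\mathcal F}$ defines a $\nu$-partite instance $I_\nu(p)$. Its variables are $x_{c,b}$, for $c\in[\nu]$ and $b\in\Sigma$, where $x_{c,b}$ has color $c$. For all distinct $c_1,\dots,c_l$, it has the constraint $P(x_{c_1,a_1},\dots,x_{c_l,a_l})$ with weight $\lambda_{P,a}/(\nu)_l$. A solution is a word $u\in H^\nu$, given by $u_c(b)=x_{c,b}$, and its value is $Up(u)$.

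**Lemma 2.1.** *We have*
$$\rho_{\mathcal F}(\nu)=\frac{\omega(\nu)}{1+\omega(\nu)}\qquad\text{and}\qquad\rho'_{\mathcal F}(q\nu)\le\rho_{\mathcal F}(\nu)\le\rho'_{\mathcal F}(\nu).$$

*Proof.* Let $I$ have a coloring $c:[n]\to[\nu]$ and an optimal solution $x^*$, and scale the weights so that $\mathrm{opt}(I)=1$. The polynomial $p=\sum_iw_ip_{P_i,x^*_{J_i}}$ satisfies $p(e_{\mathrm{id}})=1$. Given $u\in H^\nu$, draw a uniform permutation $\sigma$ of $[\nu]$. The solution $y_j=u_{\sigma(c(j))}(x_j^*)$ has expected value $Up(u)$. Thus $-\mathrm{wor}(I)\ge D_\nu(p)\ge\omega(\nu)$, and $\mathrm{avd}(I)\ge\omega(\nu)/(1+\omega(\nu))$.

Conversely, if $p\in\mathcal C_{\mathcal F}$ and $p(e_{\mathrm{id}})=1$, then $I_\nu(p)$ has $q\nu$ variables, optimum at least 1, and worst value $-D_\nu(p)$. This proves the formula and the first inequality. The second holds because an instance with $\nu$ variables is $\nu$-partite. ∎

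### 2.3 Interpretation by combinatorial designs

**Definition 2.1.** An *$\mathcal F$-array* is an array $M$ with entries in $H$ such that, for all $P\in\mathcal F$ of arity $l$, all $a\in\Sigma^l$ and all distinct columns $c_1,\dots,c_l$, the mean of $P(M_r^{c_1}(a_1),\dots,M_r^{c_l}(a_l))$ over the rows $r$ is at most $0$.

An orthogonal array of strength $k$, with entries read as shifts, is an $\mathcal F$-array for every $\mathcal F$ of arity at most $k$. With the wider notion, the bound of [CT24] becomes an equality.

**Proposition 2.1.** *If $\mathcal F$ is rational-valued, then $\rho_{\mathcal F}(\nu)$ is the largest frequency of the row $\mathbf{id}=(\mathrm{id},\dots,\mathrm{id})$ in an $\mathcal F$-array with $\nu$ columns.*

*Proof.* By Lemma 2.1 and a rescaling of $p$, $\rho_{\mathcal F}(\nu)$ is the least $t$ such that some $p\in\mathcal C_{\mathcal F}$ satisfies $t+Up\ge0$ on $H^\nu$ and $t+Up(\mathbf{id})\ge1$. The dual linear program maximizes the probability of $\mathbf{id}$ over the distributions on $H^\nu$ with $\mathbb E\,Up_{P,a}\le0$ for all $P$ and $a$. The rows of an $\mathcal F$-array form such a distribution. Conversely, a rational optimal distribution, averaged over all permutations of the columns, gives an $\mathcal F$-array. ∎

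### 2.4 Asymptotics of $\omega(\nu)$ and derived guarantees

The definition of $D_\nu(p)$ involves integer points, so real algebraic geometry does not apply to it directly. Allowing all nonnegative real counts is too crude: for instance, $z(z-1)$ is negative on $(0,1)$. We therefore keep the small counts integral and relax only the large ones. The next lemma controls the loss. Comparing a discrete moment problem with a continuous one is also the approach of [PYY11].

**Lemma 2.2** (proved in Appendix A.1). *For $\theta\in(0,1)$, there is an integer $K\ge k$ with the following property. For every real $a\ge K$, some integer-valued random variable $Y\ge\theta^2a$ satisfies*
$$\mathbb E\,(Y)_j=\theta^j(a)_j,\qquad0\le j\le k .$$
*For $\theta=1/2$, such a $K$ can be computed from $k$.*

Fix $\theta$ and $K$ accordingly, and let $Z=\{0,\dots,K-1\}\cup[K,\infty)$. For real $t\ge K$, define
$$\bar D_t(p)=-\min_{z\in Z^H,\ |z|=t}\frac{F_p(z)}{(t)_k},\qquad\bar\omega(t)=\inf\{\bar D_t(p):p\in\mathcal C_{\mathcal F},\ p(e_{\mathrm{id}})=1\}.$$

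**Lemma 2.3.** *For all large integers $\nu$, we have $\omega(\nu)\le\bar\omega(\nu)\le\omega(\lfloor\theta^3\nu\rfloor)$.*

*Proof.* The first inequality holds because $\mathbb N\subseteq Z$. For the second, let $\nu'=\lfloor\theta^3\nu\rfloor$, take $p\in\mathcal P_k(H)$, and put $p'=p+D_{\nu'}(p)$. By Property 2.1(2), $F_{p'}(y)\ge0$ for every $y\in\mathbb N^H$ with $|y|\ge\nu'$.

Let $z\in Z^H$ with $|z|=\nu$. Choose independent variables $Y_h$ as follows. If $z_h\ge K$, use Lemma 2.2 with $a=z_h$. Otherwise, let $Y_h$ be binomial with parameters $z_h$ and $\theta$. In both cases, $\mathbb E(Y_h)_j=\theta^j(z_h)_j$ for $j\le k$. Moreover $|Y|\ge\theta^2(\nu-K|H|)\ge\nu'$ once $\nu$ exceeds a bound independent of $p$. Therefore
$$0\le\mathbb E\,F_{p'}(Y)=\theta^kF_{p'}(z)=\theta^k\big(F_p(z)+D_{\nu'}(p)\,(\nu)_k\big).$$
Hence $\bar D_\nu(p)\le D_{\nu'}(p)$. ∎

We use two standard facts [BPR06]. A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic, and sentences with rational coefficients are decidable (Tarski–Seidenberg). A semialgebraic function of $t$ that is positive for large $t$ is asymptotic to $\kappa t^{-\alpha}$, with $\kappa>0$ and $\alpha\in\mathbb Q$ (Puiseux expansion).

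**Theorem 2.1.** *For every language $\mathcal F$ of arity at most $k$, there exist $\kappa>0$ and a rational $\alpha$, called the* exponent *of $\mathcal F$, such that*
$$\rho_{\mathcal F}(\nu)\sim\kappa\,\nu^{-\alpha}\qquad\text{and}\qquad\rho'_{\mathcal F}(n)=\Theta(n^{-\alpha}).$$
*Furthermore:*

1. *If no nonzero element of $\mathcal C_{\mathcal F}$ is nonnegative on $\Delta(H)$, then $\alpha=0$. Otherwise, $1\le\alpha\le\lfloor k/2\rfloor$.*
2. *The exponent of a rational-valued language is computable from the language.*
3. *For fixed $q$ and $k$, only finitely many exponents occur.*

*Proof.* The function $\bar\omega$ is semialgebraic. By (2) and Lemmas 2.1 and 2.3, it is finite and positive at all large integers, and hence at all large reals. So $\bar\omega(t)\sim\kappa_\theta t^{-\alpha}$ with $\kappa_\theta>0$ and $\alpha\in\mathbb Q$. Every large integer has the form $\lfloor\theta^3\nu\rfloor$, so Lemma 2.3 gives
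$$\theta^{3\alpha}\kappa_\theta\le\liminf\nu^\alpha\omega(\nu)\le\limsup\nu^\alpha\omega(\nu)\le\kappa_\theta .$$
In particular, $\alpha$ does not depend on $\theta$. Letting $\theta\to1$ shows that $\nu^\alpha\omega(\nu)$ has a finite positive limit. Since $\omega$ is non-increasing, $\alpha\ge0$. Lemma 2.1 now gives both asymptotic statements.

For item 1, suppose that $p\in\mathcal C_{\mathcal F}$ is nonzero and nonnegative. By Property 2.1, $I_\nu(p)$ has optimum at least $\|p\|$ and worst value at least $-C_k\|p\|/\nu$. Thus $\alpha\ge1$, while (2) gives $\alpha\le\lfloor k/2\rfloor$. Now suppose that there is no such $p$. The cone is finitely generated, hence closed. By compactness, there is $\varepsilon>0$ such that $\min p\le-\varepsilon\|p\|$ for all $p\in\mathcal C_{\mathcal F}$. Property 2.1(1) gives $\omega(\nu)\ge\varepsilon$, so $\alpha=0$.

For items 2 and 3, take $\theta=1/2$. If $\mathcal F$ is rational-valued, we can write down a formula defining $\bar\omega$. We then enumerate the rationals $\beta$ and decide, for each, whether $t^\beta\bar\omega(t)$ has a finite positive limit. This proves item 2.

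By Carathéodory's theorem, $\mathcal C_{\mathcal F}$ is a finite union of cones with $d=\dim\mathcal P_k(H)$ generators each. For large $t$, $\bar\omega$ therefore equals the analogous function of one of these cones. These functions belong to a single semialgebraic family, parametrized by the $d$ generators and depending only on $q$ and $k$. Hence $Q(t,\bar\omega(t))=0$ for large $t$, where $Q$ is a nonzero polynomial of degree bounded in terms of $q$ and $k$. Two distinct monomials of $Q$ must have the same order of growth along this curve. So $\alpha$ is a quotient of bounded integers, which proves item 3. ∎

## 3 Realizing the exponents

### 3.1 Preliminary remarks

Fractional exponents come from a competition between constraints. A double zero of a nonnegative polynomial $p$ inside the simplex makes $Up$ dip to about $-1/\nu$. A second constraint of small weight can fill this dip, but it may create another one elsewhere. The best weight balances the two effects.

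To quantify this, consider a word $((\xi_c,\eta_c))_{c\in[\nu]}$ over $\{\pm1\}^2$. Let $X$ and $Y$ be the means of the $\xi_c$ and of the $\eta_c$, and let $R=\max\{|X|,|Y|\}$. Let $U^{a,b}$ be the mean of $\xi_{c_1}\cdots\xi_{c_a}\eta_{c_{a+1}}\cdots\eta_{c_{a+b}}$ over tuples of distinct positions.

**Lemma 3.1** (proved in Appendix A.2). *Let $d=a+b$ with $2\le d\le\nu$. With constants depending only on $d$,*
$$|U^{a,b}-X^aY^b|\le C\big(R^{d-2}/\nu+\nu^{-d/2}\big),\tag{3}$$
$$U^{d,0}=X^d-\tbinom d2(1-X^2)X^{d-2}/\nu+O(\nu^{-2}).\tag{4}$$
*If $d=2s$ and $0<\varepsilon\le1$, the right-hand side of (3) is at most*
$$\varepsilon R^{2s}+C\varepsilon^{1-s}\nu^{-s}.\tag{5}$$
*One may take $R=|X|$ when $b=0$, and $R=|Y|$ when $a=0$.*

In particular,
$$U^{2s,0}\ge\tfrac34X^{2s}-C\nu^{-s},\qquad U^{0,2s}\ge\tfrac34Y^{2s}-C\nu^{-s}.\tag{6}$$

This already settles integer exponents. Over $\{\pm1\}$, the language $\{x_1\cdots x_{2s}\}$ has an instance with objective $U^{2s,0}$. By (6) and (2), its exponent is $s$. The language $\{x_1\}$ has exponent $0$. Both statements remain true if the opposite function is added to the language.

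### 3.2 Languages of prescribed arity

Let $k=2s\ge4$, and let $\alpha\in(1,s)$ be rational. Choose integers $1\le j<m$ with
$$\frac jm=\frac{s-\alpha}{\alpha(s-1)},\qquad\text{that is,}\qquad1+\frac{(s-1)j}m=\frac s\alpha.\tag{7}$$
Consider the following $2m$ forms, which we call *gadgets*. They depend linearly on parameters $\lambda_0,\dots,\lambda_m$:
$$\begin{aligned}
G_0&=\lambda_0X^2Y^{k-2}+\lambda_j(X^k+Y^k),\\
G_i^\pm&=\lambda_{i-1}X^k\pm\lambda_iX^sY^s+\lambda_{i+1}Y^k\qquad(1\le i<m),\\
G_m&=\lambda_m(X^k-Y^k).
\end{aligned}$$
For the worst value to be close to zero, $G_m$ needs $\lambda_m$ to be small. The gadgets $G_i^\pm$ propagate this requirement to $\lambda_j$, whereas $G_0$ needs $\lambda_j$ to be large.

A symbol of our alphabet consists of one pair of signs $(\xi^G,\eta^G)$ for each gadget $G$, so $q=4^{2m}$. We read a monomial $X^aY^b$ of $G$ as the following function of $k$ symbols:
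$$\binom ka^{-1}\sum_{S\subseteq[k],\,|S|=a}\ \prod_{l\in S}\xi^G_l\prod_{l\notin S}\eta^G_l .$$
The sum of all gadgets then becomes $\sum_{i=0}^m\lambda_iP_i$, where each $P_i$ is rational-valued, of arity $k$ and of mean zero. We set $\mathcal F=\{\pm P_0,\dots,\pm P_m\}$.

**Lemma 3.2.** $\rho_{\mathcal F}(\nu)=O(\nu^{-\alpha})$.

*Proof.* Let $t=\nu^{-\alpha/m}\le1$. By (7),
$$t^m=t^{-j(s-1)}\nu^{-s}=\nu^{-\alpha}.$$
Take $\nu$ variables, and put $P_i$ with weight $t^i/(\nu)_k$ on every $k$-tuple of distinct variables. The objective is the sum of the gadgets, with $\lambda_i=t^i$ and with each $X^aY^b$ replaced by the corresponding $U^{a,b}$. Setting all signs to $+1$ shows that the optimum is at least 1. It remains to show that each gadget is always at least $-C\nu^{-\alpha}$.

The gadget $G_m$ is at least $-2t^m$.

For $G_0$, use (5) with $\varepsilon=3t^j/4$. Since $X^2Y^{k-2}\ge0$ and $R^k\le X^k+Y^k$,
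$$U^{2,k-2}\ge-\tfrac34t^j(X^k+Y^k)-Ct^{-j(s-1)}\nu^{-s}.$$
Adding $t^j(U^{k,0}+U^{0,k})$ and applying (6) gives the claim.

For $G_i^\pm$, use (5) with $\varepsilon=t/4$, together with $t|XY|^s\le\frac12(X^k+t^2Y^k)$ and $t^2R^k\le X^k+t^2Y^k$. We obtain
$$t\,|U^{s,s}|\le\tfrac34(X^k+t^2Y^k)+Ct^{2-s}\nu^{-s}.$$
By (6), $t^{i-1}(U^{k,0}\pm tU^{s,s}+t^2U^{0,k})\ge-Ct^{2-s}\nu^{-s}$. This suffices, because $s-2\le j(s-1)$. ∎

The matching bound must hold for all instances, with arbitrary signs and supports. There, the parameters $\lambda_i$ are replaced by norms of multilinear forms.

**Lemma 3.3.** $\rho_{\mathcal F}(\nu)=\Omega(\nu^{-\alpha})$.

*Proof.* Let $I$ be a $\nu$-partite instance with $n$ variables, and let $\delta=-\mathrm{wor}(I)$. Adding an empty color class if necessary, we assume that $\nu$ is even.

Let $T_i$ be the symmetric $k$-linear form on $\mathbb R^n$ with
$$T_i(z,\dots,z)=\sum\pm w\,z_{l_1}\cdots z_{l_k},$$
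where the sum runs over the constraints $\pm P_i$ of $I$, with their signs, weights $w$ and index tuples $(l_1,\dots,l_k)$. Write $T_i(x^a,y^b)$ for its value at $a$ copies of $x$ and $b$ copies of $y$. Let $G[x,y]$ be the gadget $G$ with each $\lambda_iX^aY^b$ replaced by $T_i(x^a,y^b)$. The objective of $I$ is then $\sum_GG[\xi^G,\eta^G]$.

Given $G$ and $x,y\in[-1,1]^n$, draw all signs independently, with means $x$ for $\xi^G$, $y$ for $\eta^G$, and $0$ for the other gadgets. The expected objective is $G[x,y]$. Hence
$$G[x,y]\ge-\delta\qquad\text{for all }G\text{ and all }x,y\in[-1,1]^n.\tag{8}$$

Put $\tau_i=\max_{z\in[-1,1]^n}|T_i(z^k)|$, and scale the weights so that $\max_i\tau_i=1$. By (1), $\mathrm{opt}(I)\le C$. It therefore suffices to prove $\delta=\Omega(\nu^{-\alpha})$, and we may assume that $\delta$ is smaller than a constant $\delta_0<1$ of our choice. Let $\Lambda_i=\tau_i+\delta$.

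*Step 1: the norms decay geometrically.* Applying (8) to $G_m[z,0]$ and $G_m[0,z]$ gives $\tau_m\le\delta$. For $1\le i<m$, let $z$ attain $\tau_i$. Applying (8) to $G_i^\pm[Xz,Yz]$, with the suitable sign, gives
$$\tau_iX^sY^s\le\tau_{i-1}X^k+\tau_{i+1}Y^k+\delta\qquad(X,Y\in[0,1]).$$
Choose $X$ and $Y$ with $\max\{X,Y\}=1$ and $\Lambda_{i-1}X^k=\Lambda_{i+1}Y^k$. The right-hand side is then at most
$$\Lambda_{i-1}X^k+\Lambda_{i+1}Y^k=2\sqrt{\Lambda_{i-1}\Lambda_{i+1}}\,X^sY^s .$$
Thus $\Lambda_i\le3\sqrt{\Lambda_{i-1}\Lambda_{i+1}}$, which means that the sequence $\log\Lambda_i-i(m-i)\log3$ is convex. Since $\Lambda_0\le2$ and $\Lambda_m\le2\delta$, we get
$$\Lambda_i\le C\delta^{i/m}.\tag{9}$$
For $\delta_0$ small enough, this gives $\tau_i<1$ for $i\ge1$, and therefore $\tau_0=1$.

*Step 2: $\Lambda_j$ cannot be too small.* Let $z$ attain $\tau_0$. Since $T_0(z^k)=G_1^+[z,0]\ge-\delta$, we have $T_0(z^k)=1$. Choose half of the color classes uniformly at random, and obtain $x$ by negating $z$ on these classes. The variables of each constraint have distinct colors, so
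$$\mathbb E\,T_i(x^a,z^{k-a})=\beta_a\,T_i(z^k),$$
where $\beta_a$ is the value of $U^{a,0}$ on a balanced word. Here $\beta_2=-1/(\nu-1)$, and $|\beta_k|\le C\nu^{-s}$ by (3). Averaging (8) for $G_0[x,Yz]$ gives
$$\delta\ge Y^{k-2}/\nu-\Lambda_jY^k-C\Lambda_j\nu^{-s}\qquad(Y\in[0,1]).$$

Take $Y^2=\min\{1,1/(2\nu\Lambda_j)\}$. The second term is at most half of the first. For $\delta_0$ small enough, (9) gives $\Lambda_j\le1/2$ and $C\Lambda_j\le1/4$. Then $Y^2\ge1/\nu$, and the third term is at most a quarter of the first. Hence $\delta\ge Y^{k-2}/(4\nu)$.

If $Y=1$, we are done, as $\alpha>1$. Otherwise $\delta\,\Lambda_j^{s-1}=\Omega(\nu^{-s})$. By (9) and (7), this yields $\delta^{s/\alpha}=\Omega(\nu^{-s})$, as required. ∎

Combining these lemmas, for $s=\lfloor k/2\rfloor$, with Section 3.1 and Theorem 2.1 gives the classification.

**Theorem 3.1.** *For every $k\ge2$, the set of exponents of languages of arity at most $k$, over all finite alphabets, is*
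$$\{0\}\cup\big(\mathbb Q\cap[1,\lfloor k/2\rfloor]\big).$$
*Each is attained by a language of rational-valued functions of mean zero that is closed under $P\mapsto-P$.*

For example, $s=2$, $j=1$ and $m=2$ give six functions of arity 4 with exponent $4/3$.

### 3.3 Boolean predicates

The preceding languages use large alphabets and are not $\{0,1\}$-valued. Both features can be removed if the arity is allowed to grow.

**Theorem 3.2.** *For integers $m>j\ge1$, the language formed by the two predicates on $\{0,1\}$*
$$\begin{aligned}
A:&\quad y_1+\dots+y_{2m}+z_1z_2z_3+z_4z_5z_6\equiv0\pmod2,\\
B:&\quad y_1+\dots+y_{2(m-j)}+z_1z_2\equiv1\pmod2
\end{aligned}$$
*has exponent $m/j$.*

The exponents $0$ and $1$ are attained by single parity predicates (Section 3.1).

*Proof.* Give a predicate the value $+1$ when it holds and $-1$ otherwise. Describe a distribution on $\{0,1\}$ by $t=\Pr[1]$, or by its bias $X=1-2t$. The polynomials of $A$ and $B$ are
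$$p_A=X^{2m}(1-2t^3)^2,\qquad p_B=X^{2(m-j)}(2t^2-1).$$
Both vanish at $X=0$. The only other zero of $p_A$ is $X_0=1-2^{2/3}\in(-1,-1/2)$. It is a double zero, and $p_B(X_0)>0$.

*Lower bound on the ratio.* Take a $\nu$-partite instance in which $A$ and $B$ have total weights $1-\lambda$ and $\lambda$. Its optimum is at most 1. Assigning a randomly permuted word of $\{0,1\}^\nu$ to the color classes shows that
$$\delta:=-\mathrm{wor}(I)\ge D_\nu\big((1-\lambda)p_A+\lambda p_B\big).$$

For $X\in[0,1]$, we have $p_A\le X^{2m}$ and $p_B\le-X^{2(m-j)}/2$. Property 2.1(1), at the point where $X^{2j}=\lambda/4$, gives $\delta\ge(\lambda/4)^{m/j}$.

Next, take a word whose empirical bias $X$ is within $2/\nu$ of $X_0$. By (4) and linearity, with derivatives taken in $X$,
$$Up_A=p_A(X)-\frac{1-X^2}{2\nu}\,p_A''(X)+O(\nu^{-2})\le-\frac\varepsilon\nu$$
for a constant $\varepsilon>0$ and all large $\nu$. Hence $\delta\ge(1-\lambda)\varepsilon/\nu-\lambda$.

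We use the first bound on $\delta$ when $\lambda\ge\varepsilon/(4\nu)$, and the second otherwise. In both cases, $\delta=\Omega(\nu^{-m/j})$.

*Upper bound on the ratio.* Consider the instance on $\nu$ variables with objective $Up_A+(M/\nu)\,Up_B$, for a constant $M$. The zero vector has value $1-M/\nu$. We bound from below the value of a word with empirical bias $X$.

On a neighborhood of $X_0$, $p_B$ is bounded below by a positive constant, while $Up_A\ge-C/\nu$. By Property 2.1(3), we can fix $M$ so that the objective is nonnegative there for large $\nu$. On the rest of $\{|X|\ge1/4\}$, $p_A$ is bounded below by a positive constant, so the objective is again nonnegative for large $\nu$.

For $|X|\le1/4$, we have $p_A\ge X^{2m}/4$. All monomials of $p_A$ in $X$ have degree at least $2m$, and those of $p_B$ have degree at least $2(m-j)$. So (3) and (5) give
$$Up_A\ge X^{2m}/8-C\nu^{-m},\qquad|Up_B|\le C\big(X^{2(m-j)}+\nu^{-(m-j)}\big).$$
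The objective is therefore at least
$$X^{2(m-j)}\big(X^{2j}/8-C/\nu\big)-C\nu^{-(m-j+1)}.$$
The first term is negative only when $X^{2j}<8C/\nu$, so it is at least $-O(\nu^{-m/j})$. The same holds for the second, because $m-j+1\ge m/j$. ∎

## 4 Beyond the random assignment

### 4.1 Related works and preliminary remarks

Culus and Toulouse deduce from Chan's theorem [C16] that a random assignment gives the best possible differential ratio, namely $1/q$, on $k$-partite instances of certain CSPs, unless $\mathbf P=\mathbf{NP}$. We obtain an asymptotic statement of this kind for every rational exponent $\alpha\ge1$. First, we observe that the gap between the exponents 0 and 1 persists for arbitrary algorithms.

**Proposition 4.1.** *Let $\mathcal F$ be rational-valued, of arity at most $k$, and fix $\nu$. If the differential ratio $\rho$ can be achieved in polynomial time on $\nu$-partite instances of $\mathsf{Max\,CSP}(\mathcal F)$, then $\rho-2C_k/\nu$ can be achieved on all its instances.*

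Thus, either the problem admits a constant ratio, or no ratio above $2C_k/\nu$ is achievable on its $\nu$-partite instances.

*Proof.* Given $I$, take $\nu$ copies of its variable set, one for each color. Replace each constraint by its average over all ways of reading its arguments from distinct copies. Solutions of the new instance are words of length $\nu$ over $H=\Sigma^n$. Its objective is $Up$, where $p(\mu)$ is the expected value of $v(I,\cdot)$ when the variables are drawn independently from their marginals under $\mu$. The range of $p$ is $[\mathrm{wor}(I),\mathrm{opt}(I)]$, which we normalize to $[0,1]$ for the analysis.

By Property 2.1, the new instance has optimum at least 1 and worst value at least $-C_k/\nu$. A $\rho$-approximate word, with symbol counts $z$, thus satisfies $p(z/\nu)\ge\rho-2C_k/\nu$. The method of conditional expectations gives a solution of $I$ with at least this value. ∎

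### 4.2 Approximation thresholds with a prescribed exponent

We use Håstad's theorem [H01]. Consider systems of linear equations modulo 2 with three distinct variables per equation. For every $\eta>0$, it is $\mathbf{NP}$-hard to distinguish systems in which a fraction $1-\eta$ of the equations can be satisfied from systems in which at most a fraction $1/2+\eta$ can.

In $\pm1$ notation, the fraction of satisfied equations minus the fraction of violated ones is a multilinear cubic form. Being odd, it is at most $2\eta$ in absolute value in the second case. Let $L$ be the associated symmetric trilinear form, evaluated on three disjoint copies of the variables. Then $L$ is a convex combination of signed tripartite monomials, so $|L|\le1$. In the first case, $\max L\ge1-2\eta$. In the second, $|L|\le C\eta$ by (1).

**Theorem 4.1.** *For every rational $\alpha\ge1$, there exist a rational-valued language $\mathcal G$ and $\kappa>0$ such that:*

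1. *$\rho_{\mathcal G}(\nu)\sim\kappa\nu^{-\alpha}$;*
2. *for every $\varepsilon>0$ and every sufficiently large fixed $\nu$, no polynomial-time algorithm achieves the differential ratio $(1+\varepsilon)\rho_{\mathcal G}(\nu)$ on $\nu$-partite instances of $\mathsf{Max\,CSP}(\mathcal G)$, even when the coloring is given, unless $\mathbf P=\mathbf{NP}$.*

*Proof.* Let $\mathcal F$, over $\Sigma$, be a language of exponent $\alpha$ with the properties stated in Theorem 3.1. Fix an integer $r>\alpha$. Over the alphabet $\Sigma\times\{\pm1\}$, whose symbols we write $(a,b)$, let $\mathcal G$ consist of the functions
$$P(a_1,\dots,a_l)\,b_{l+1}\cdots b_{l+6r},\qquad P\in\mathcal F\text{ of arity }l.$$
They have mean zero. In a $\nu$-partite instance over $\mathcal G$, fix the $b$-components as in an optimal solution. Since $\mathcal F=-\mathcal F$, we obtain a $\nu$-partite instance over $\mathcal F$. It has the same optimum, and its worst value is no smaller. Hence $\rho_{\mathcal G}(\nu)\ge\rho_{\mathcal F}(\nu)$.

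Now let $N=\lceil\nu/\log\nu\rceil$ and $\nu_0=\nu-3N$. By Theorem 2.1, $\rho_{\mathcal F}(\nu_0)\sim\rho_{\mathcal F}(\nu)\to0$. For large $\nu$, we can thus fix a $\nu_0$-partite instance $I_0$ over $\mathcal F$, with rational weights, such that
$$\mathrm{opt}(I_0)=1,\qquad\mathrm{wor}(I_0)=-\delta,\qquad\rho_{\mathcal F}(\nu_0)\le\delta<(1+\varepsilon)\rho_{\mathcal F}(\nu)\le1 .$$

Given a system of equations, take $N$ copies $L_1,\dots,L_N$ of its form $L$ on new, disjoint sets of variables. Let $W$ be the mean of $L_{c_1}\cdots L_{c_{2r}}$ over distinct $c_1,\dots,c_{2r}\in[N]$. As a function of $(L_1,\dots,L_N)\in[-1,1]^N$, $W$ is multilinear, so it is minimized at a vertex. By (6),
$$-CN^{-r}\le W\le1 .$$
Since $r>\alpha$, we have $CN^{-r}\le\delta$ for large $\nu$.

Expanding the product $v(I_0,a)\,W(b)$ gives an instance $I$ of $\mathsf{Max\,CSP}(\mathcal G)$ of polynomial size. It comes with a coloring by $\nu_0+3N=\nu$ colors. Both factors lie in $[-\delta,1]$, so $\mathrm{wor}(I)\ge-\delta$.

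For a satisfiable system, $\mathrm{opt}(I)=1$, and so $\rho_{\mathcal G}(\nu)\le\delta<(1+\varepsilon)\rho_{\mathcal F}(\nu)$. As $\varepsilon$ is arbitrary, this proves item 1.

For item 2, let $\rho=(1+\varepsilon)\rho_{\mathcal G}(\nu)$, which exceeds $\delta$. In the first case of Håstad's theorem, a $\rho$-approximate solution of $I$ has value at least $\rho(1-2\eta)^{2r}-\delta$. In the second case, every solution has value at most $(C\eta)^{2r}$. For $\eta$ small enough, the first quantity exceeds the second, so a $\rho$-approximation algorithm distinguishes the two cases. ∎

## 5 Conclusions and open problems

***Small alphabets.*** Theorem 3.1 determines the exponents of each arity when the alphabet is free. For a fixed alphabet, we only know that they form a finite set. In particular, we do not know the least arity of a Boolean language with a non-integer exponent. It is at least 4 by Theorem 2.1, and at most 12 by Theorem 3.2 with $m/j=3/2$.

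***Polynomial-time thresholds.*** The languages of Theorem 4.1 are neither Boolean nor $\{0,1\}$-valued. We leave open whether fractional thresholds exist under either restriction, and whether the best polynomial-time ratio of every language follows a power law in $\nu$.

***Other structural guarantees.*** Culus and Toulouse also bound the best differential ratio in a Hamming ball of fixed radius. The same question about possible rates can be asked for that quantity.

## A Proofs of the technical lemmas

### A.1 Lemma 2.2

Define a linear functional $\mathcal L_a$ on polynomials in $y$ by $\mathcal L_a((y)_j)=\theta^j(a)_j$. Since $e^{ty}=\sum_j(y)_j(e^t-1)^j/j!$ as formal series in $t$, the moments of $\mathcal L_a$ have exponential generating function $(1-\theta+\theta e^t)^a$. Its formal cumulants are thus $a$ times those of a Bernoulli variable of parameter $\theta$.

Put $\sigma^2=\theta(1-\theta)a$. The cumulants of $(y-\theta a)/\sigma$ are $0$, $1$, and $O(\sigma^{2-j})$ in order $j\ge3$. Hence $\mathcal L_a\big(((y-\theta a)/\sigma)^j\big)$ tends to the $j$th standard Gaussian moment as $a\to\infty$.

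Gauss–Hermite quadrature provides distinct algebraic numbers $\zeta_0,\dots,\zeta_k$ and positive weights that reproduce the Gaussian moments up to order $2k+1$. Take any reals
$$y_i\in[\theta a+\sigma\zeta_i,\ \theta a+\sigma\zeta_i+1].$$
Consider the equations $\sum_i\pi_if(y_i)=\mathcal L_a(f)$, for $\deg f\le k$, in the unknowns $\pi_0,\dots,\pi_k$. In the variable $(y-\theta a)/\sigma$, they form a Vandermonde system. This system converges to the Gauss–Hermite one, uniformly in the choice of the $y_i$. There is therefore $K\ge k$ such that, for all $a\ge K$ and all such choices, the $y_i$ are distinct and at least $\theta^2a$, and the $\pi_i$ are positive. The $\pi_i$ sum to $\mathcal L_a(1)=1$.

We now choose the $y_i$ to be integers and set $\Pr[Y=y_i]=\pi_i$. For $\theta=1/2$, the property required of $K$ is a first-order sentence over the reals. A suitable $K$ can thus be found by testing successive integers. ∎

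### A.2 Lemma 3.1

Let $f_1=\dots=f_a=\xi$ and $f_{a+1}=\dots=f_d=\eta$. Möbius inversion over the partitions $\Pi$ of $[d]$ gives
$$\frac{(\nu)_d}{\nu^d}\,U^{a,b}=\sum_\Pi\nu^{|\Pi|-d}\prod_{S\in\Pi}\Big((-1)^{|S|-1}(|S|-1)!\cdot\frac1\nu\sum_{c=1}^\nu\prod_{i\in S}f_i(c)\Big).$$
The partition into singletons contributes $X^aY^b$. Any other partition has $i\le d-2$ singletons and at most $i+(d-i)/2$ blocks. Its contribution is at most
$$CR^i\nu^{-(d-i)/2}\le C\big(R^{d-2}/\nu+\nu^{-d/2}\big)$$
in absolute value. Since $\nu^d/(\nu)_d=1+\binom d2/\nu+O(\nu^{-2})$, inequality (3) follows. If $b=0$, the argument involves only $X$, and if $a=0$, only $Y$.

When $b=0$, each of the $\binom d2$ partitions with $d-1$ blocks contributes $-X^{d-2}/\nu$, and the partitions with fewer blocks contribute $O(\nu^{-2})$. This gives (4).

Finally, let $d=2s$. If $R^2\ge C/(\varepsilon\nu)$, then $CR^{2s-2}/\nu\le\varepsilon R^{2s}$. Otherwise, $CR^{2s-2}/\nu\le C^s\varepsilon^{1-s}\nu^{-s}$. This gives (5). ∎
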